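# The Cost of Stability in TCP/IP Networks: Bounds in Terms of Path Length, Degree and Capacity Ratio

Claude

*Autonomous unpublished manuscript*

***Abstract*—Wang, Li, Low and Doyle showed on a ring that the static link costs which stabilize TCP/IP also reduce its utility, and left this tradeoff open for general networks. We bound it on arbitrary topologies when the static costs may be chosen. Let $\kappa$ be the ratio of the largest to the smallest link capacity, $\Delta$ the largest out-degree, and $h$ the largest hop count of a path used by a bandwidth-minimal routing of the optimal multipath rates. We prove that there are static costs, with unique shortest paths, under which proportionally fair TCP loses at most $\log\kappa+O(\log^2(h\Delta))$ in utility per source against optimal multipath routing. The bound has no other dependence on the number of nodes, links or sources. A loss of $\log(\kappa\Delta)$ can be unavoidable for every equilibrium that is robust to small cost perturbations, even with no duality gap. In an acyclic network with $n$ nodes and all paths available, static costs can support the multipath rates of all sources simultaneously up to a factor $O(\kappa\Delta h\log n)$. The bound for general networks is an existence result with large constants.**

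***Index Terms*—Congestion control, link weights, routing stability, shortest-path routing, utility maximization.**

## I. Introduction

Can TCP and shortest-path routing together maximize utility? Wang, Li, Low and Doyle [1] gave a conditional answer. With congestion prices as link costs, an equilibrium exists exactly when single-path utility maximization has no duality gap, and it is then optimal. It may, however, be unstable. On a ring, a static cost restores stability and lowers utility. On a general network, static routing is optimal if the capacities have been optimally provisioned for the sources.

This leaves the case of a general network whose capacities are given. The question there is how much utility must be surrendered for stability. The duality gap does not measure it. An equilibrium of [1] may rely on ties among shortest paths, broken differently by different sources, and an arbitrarily small change in link costs can destroy it. A robust equilibrium needs one cost vector under which every source has a *unique* best path. The route choices are then coupled, and they cannot be rounded one source at a time.

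### A. Summary

We first observe that the robust equilibria of all link-cost rules are routings on unique shortest paths. Conversely, each such routing is globally stable under the rule of [1], with suitable static costs and a small weight on prices (Section II). The cost of stability is thus the gap between the best such routing and the multipath optimum.

Our main result bounds this gap on every topology (Section III). For proportional fairness, the geometric mean of the rates falls by a factor of at most

$$\rho=\kappa\,\exp\!\big(O(\log^2(h\Delta))\big).$$

A corresponding bound holds for all utilities with $xU'(x)$ nondecreasing. If only the *average* hop count is known, a bound of the same form holds for all but a prescribed fraction of the traffic.

For comparison, consider an $n$-node network with identical links, bounded in- and out-degrees, and $h=O(\log n)$. Breaking ties arbitrarily guarantees a factor $\Delta^{O(h)}$, which is polynomial in $n$. Our factor is $\exp(O((\log\log n)^2))$.

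The tradeoff cannot be eliminated. We give networks without a duality gap in which the factor is $\kappa\Delta$. With restricted path sets, it can also grow with $h$ when $\kappa=1$ and $\Delta=2$.

The proof rounds a point of the polytope of link loads to a vertex. We repeatedly minimize the squared change in load plus the entropy of the route choices. At a minimizer, the ties that remain must involve heavily loaded links, and this forces the entropy to be small. Since entropy pays for all later changes in load, the two estimates bound each other.

For acyclic networks with all paths available, a different argument gives a guarantee for every source and every utility function, with a small explicit constant (Section IV).

### B. Related Work

The dynamics of [1] were studied further in [2], and with delay-sensitive utilities in [3]. The duality gap was estimated in [4]. That work, like randomized rounding [5], lets each source be assigned a path separately, and the resulting paths need not be uniquely shortest under any common costs.

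Optimal multipath flows can be placed on shortest paths if arbitrary splitting is allowed [6], and link-state routing can realize them through entropy-maximizing splits [7]. Without that freedom, the known general bounds are polynomial in the network size. Fortz and Thorup [8] give a linear gap in congestion for equal splitting. For unique shortest paths, Bley [9] gives a gap of $\Omega(n^2)$, hardness of approximation within $n^{1-\epsilon}$, and an approximation ratio linear in the number of links. For a *single* destination and uniform node capacities, the theory of confluent flows gives logarithmic congestion [10], [11]. We know of no comparable earlier bound for many destinations sharing one cost vector. The path systems that such a vector can realize are characterized in [12]. A related problem for market prices is treated in [13], under a genericity assumption on valuations that paths do not satisfy.

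Our proofs borrow three general ideas. Rounding through successively smaller faces comes from discrepancy theory [14]. Bounding entropy by conditioning on one coordinate at a time is in the spirit of [15]. Random choice of next hops was used for confluent flows in [10].

## II. Model

Logarithms are natural, $\|\cdot\|$ is the Euclidean norm, and $\mathrm H$ denotes Shannon entropy.

### A. Network

A network is a directed graph with $n$ nodes and $L$ links of capacities $c_l>0$. Every out-degree is at most $\Delta$, where $\Delta\ge2$, and $\kappa:=c_{\max}/c_{\min}$. Source $i=1,\dots,N$ has a nonempty set $\mathcal H^i$ of available simple paths from its origin to its (distinct) destination. This may be the set of all such paths or any subset. A path is identified with its incidence vector $r\in\{0,1\}^L$. A single-path routing is a matrix $R$ with columns $r^i\in\mathcal H^i$.

A rate vector $x>0$ is *multipath feasible* if it can be carried within the capacities by splitting each $x_i$ over $\mathcal H^i$. For an integer $h\ge2$, we call $x$ *$h$-hop routable* if there are link costs $\sigma>0$ such that:

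1. every path of minimum $\sigma$-cost in each $\mathcal H^i$ has at most $h$ links; and
2. $x$ can be carried within the capacities using only these paths.

A routing of $x$ within the capacities is *bandwidth-minimal* if it minimizes the sum of the link loads.

*Lemma 1:* Let $x$ be multipath feasible and $h\ge 2$. If every path used by a bandwidth-minimal routing of $x$ has at most $h$ links, then $x$ is $h$-hop routable.

*Proof:* Bandwidth minimization is a linear program in the path flows, so it has a strictly complementary primal-dual optimal pair [16]. Let $p\ge0$ be the multipliers of the capacity constraints. Strict complementarity says that the paths carrying traffic are exactly those of minimum cost under $\sigma=\mathbf 1+p$. □

In particular, any hop limit on the available paths can serve as $h$.

### B. TCP-AQM/IP

Source $i$ has a strictly concave, increasing, differentiable utility $U_i$. Under routing $R$, TCP-AQM attains

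$$V(R):=\max\Big\{\sum_iU_i(x_i): x\ge0,\ Rx\le c\Big\}$$

and produces dual optimal prices $p(R)$. As in [1], the next routing consists of minimum-cost paths under the costs

$$d=a\,p(R)+\tau,\qquad a\ge0,\ \tau>0. \tag{1}$$

We call $R$ *strict* if, for some $\tau>0$, each $r^i$ is the unique minimizer of $\tau^Tr$ over $\mathcal H^i$. Let $V_{\rm st}$ be the largest utility of a strict routing. Let $V_{\rm sp}$ and $V_{\rm mp}$ be the optimal single-path and multipath utilities. Then $V_{\rm st}\le V_{\rm sp}\le V_{\rm mp}$, and $V_{\rm mp}-V_{\rm sp}$ is the duality gap [1, Theorem 2].

Now consider an equilibrium routing $R$ of any rule whatever, with equilibrium link costs $d\ge0$. We call it *robust* if each $r^i$ remains a minimum-cost path under all sufficiently small increases of the link costs.

*Lemma 2:* Every robust equilibrium routing is strict. If $R$ is strict with costs $\tau$, then for all sufficiently small $a\ge 0$ it is a robust equilibrium of (1), reached in one step from every initial routing.

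*Proof:* If $r^i$ ties with another path, it contains a link that the other does not, and raising the cost of that link displaces $r^i$. So in a robust equilibrium the minimizers are unique. They remain unique when a small constant is added to every cost.

For the converse, there are finitely many routings, and each has a bounded set of optimal prices by Slater's condition. For small $a$, the term $a\,p$ therefore never overturns the strict inequalities given by $\tau$. □

Hence $V_{\rm mp}-V_{\rm st}$ is the least utility that must be given up for a robust equilibrium, and global stability costs nothing further.

## III. Utility of Stable Routing

### A. General Networks: Main Results

Define

$$D:=h\Delta,\qquad \varepsilon:=\frac1{20000\log D},\qquad \rho:=\kappa\Big(\frac{36h^3}{\varepsilon}\Big)^{1/\varepsilon}. \tag{2}$$

Thus $\log\rho=\log\kappa+O(\log^2D)$, with an absolute implied constant.

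*Theorem 3:* Let $x$ be $h$-hop routable. For any weights $w_i>0$, there are a strict routing $R$ and rates $x'>0$ with $Rx'\le c$ such that

$$\sum_iw_i\Big(\frac{x_i}{x_i'}\Big)^{\varepsilon}\le\rho^{\varepsilon}\sum_iw_i. \tag{3}$$

*Corollary 4:* Let $x$ be $h$-hop routable, and suppose $uU_i'(u)$ is nondecreasing in $u$ for each $i$. Then

$$V_{\rm st}\ge\sum_iU_i(x_i/\rho).$$

In particular, if $U_i=w_i\log x_i$ and the optimal multipath rates are $h$-hop routable, then

$$V_{\rm mp}-V_{\rm st}\le\big(\log\kappa+O(\log^2(h\Delta))\big)\sum_iw_i. \tag{4}$$

For these logarithmic utilities, static routing on a network whose capacities are all multiplied by $\rho$ does at least as well as any multipath scheme on the original network. This may be compared with [1, Theorem 10], where static routing is exactly optimal but the capacities must be matched to the sources link by link.

The next result needs no bound on the longest path.

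*Corollary 5:* Suppose $x>0$ has a feasible multipath routing whose traffic-weighted mean hop count is $\bar h$, and let $0<\delta<1$. Then there are a strict routing $R$ and rates $x'\ge0$ with $Rx'\le c$ such that

$$x'_i\ge \frac{x_i}{\kappa\exp\big(O(\log^2(\bar h\Delta/\delta))\big)}$$

for a set of sources that accounts for at least $(1-\delta)\sum_ix_i$ of the traffic.

The following examples use $U_i=\log x_i$. Neither has a duality gap, so in both, pure dynamic routing has an optimal equilibrium [1, Theorem 1]. By Lemma 2, that equilibrium cannot be made robust.

*Example 1: Capacity Ratio and Degree:* Let $\kappa=2^q$. An origin has $\Delta$ outgoing links of capacity $\kappa$. Each feeds a binary tree of depth $q$ in which capacities halve at every level. Each leaf is joined to the destination by a link of capacity 1. There are $N=\kappa\Delta$ sources with this origin and destination, and all paths are available.

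Giving each source its own path and rate 1 saturates the links of the origin, so $V_{\rm sp}=V_{\rm mp}=0$. A strict routing puts all sources on one path, so $V_{\rm st}=-N\log(\kappa\Delta)$. Here $h=q+2$. Hence the coefficient of $\log\kappa$ in (4) is best possible. □

*Example 2: Path Length:* We adapt a standard type of construction for unsplittable flows (cf. [17]). There are $k$ groups, each of $k$ identical sources with $k$ available paths. For each $v\in\{1,\dots,k\}^k$ there is a link $e_v$. Path $j$ of group $g$ traverses, in lexicographic order, the links $e_v$ with $v_g=j$. The paths are joined up by connecting links, using binary trees where they fan out. All capacities equal $k$. Thus $\kappa=1$, $\Delta=2$, and $h=k^{O(k)}$.

Giving each source its own path and rate 1 is feasible. It is optimal, because summing the constraints of the links $e_v$ bounds the total rate by $k^2$. In a strict routing, group $g$ uses a single path $j_g$, and all $k^2$ sources cross $e_{(j_1,\dots,j_k)}$. The loss per source is at least $\log k=\Omega(\log\log h)$. □

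All our upper bounds for general networks come from one rounding theorem.

*Theorem 6:* For each $i$, let $m_i>0$, and let $\mathcal P^i$ be a nonempty set of simple paths with common endpoints and at most $h$ links each. Let

$$Q:=\sum_im_i\,\mathrm{conv}\,\mathcal P^i .$$

For every $y^0\in Q$ there is a *vertex* $y$ of $Q$ with

$$\sum_ly_l^{1+\varepsilon}\le\frac{36h^2}{\varepsilon}\sum_l(y^0_l)^{1+\varepsilon}. \tag{5}$$

It is essential that $y$ be a vertex of $Q$. An arbitrary choice of one path per source gives a point of $Q$, but only the vertices correspond to unique shortest paths.

### B. General Networks: Proofs

We state two lemmas, prove Theorem 6, and then deduce Theorem 3 and its corollaries.

A face $F$ of $Q$ is the set of minimizers of some linear function. It equals $\sum_im_i\,\mathrm{conv}\,\mathcal P^i_F$, where $\mathcal P^i_F$ consists of the paths in $\mathcal P^i$ that minimize the same function. Every representation of a point of $F$ uses only these paths. Let $Z_F$ be the linear space parallel to $F$. It is spanned by the differences $r-r'$ with $r,r'$ in a common $\mathcal P^i_F$.

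Call link $l$ *active* in $F$ if such a pair differs on $l$. The load on an inactive link is constant over $F$. A face with no active link is a vertex.

For $y\in Q$ define

$$S(y):=\max\Big\{\sum_im_i\mathrm H(\nu_i):\ \sum_im_i\,\mathbb E_{\nu_i}r=y\Big\},$$

where $\nu_i$ ranges over distributions on $\mathcal P^i$. The function $S$ is nonnegative and concave, and it vanishes at the vertices. A finite concave function on a polytope is lower semicontinuous [18, Theorem 10.2], so the minima below are attained.

*Lemma 7:* Let $G$ be a face of $Q$, let $\bar y\in G$, and let $\lambda>0$. Suppose $y$ minimizes $\|y-\bar y\|^2/(2\lambda)+S(y)$ over $G$, and let $F$ be the smallest face containing $y$. Then

$$z_l^2\le\frac{y_l}{\lambda}\,\|z\|^2\qquad\text{for all }z\in Z_F\text{ and all }l. \tag{6}$$

In particular, every link active in $F$ has $y_l\ge\lambda/(2h)$.

*Proof:* Let

$$\Lambda(\theta):=\sum_im_i\log\sum_{r\in\mathcal P^i_F}e^{\theta^Tr}.$$

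Gibbs' inequality gives

$$S(u)\le\Lambda(\theta)-\theta^Tu\qquad\text{for all }u\in F\text{ and all }\theta. \tag{7}$$

The function $\Lambda(\theta)-\theta^Ty$ is invariant under translations orthogonal to $Z_F$. It is coercive on $Z_F$, because $\Lambda(\theta)\ge\max_{u\in F}\theta^Tu$ and $y$ is in the relative interior of $F$. So it has a minimizer $\theta^*$, and $\nabla\Lambda(\theta^*)=y$. The distributions $\nu_i(r)\propto e^{\theta^{*T}r}$ therefore represent $y$, and (7) is an equality at $(y,\theta^*)$. Moreover,

$$\frac{\partial^2\Lambda}{\partial\theta_l^2}(\theta^*)=\sum_im_i\mathrm{Var}_{\nu_i}(r_l)\le y_l .$$

Fix $z\in Z_F$. For small $s$, both points $y\pm sz$ lie in $F$. If $y_l=0$, this forces $z_l=0$. Otherwise, apply (7) at $u=y\pm sz$, with $\theta$ obtained from $\theta^*$ by adding $\pm sz_l/y_l$ to coordinate $l$. Taylor expansion gives

$$S(y\pm sz)\le S(y)\mp s\,\theta^{*T}z-\frac{s^2z_l^2}{2y_l}+o(s^2).$$

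The second difference of the objective along $z$ is thus at most $s^2(\|z\|^2/\lambda-z_l^2/y_l)+o(s^2)$. It is nonnegative at a minimizer, which proves (6).

For the last claim, take $z=r-r'$, for which $\|z\|^2\le2h$. □

The second lemma converts (6) into a bound on entropy. It is the only place where the degree enters, and it is proved in the Appendix.

*Lemma 8:* Let $\mathcal P$ be a set of simple paths with common endpoints and at most $h$ links each. Let $Z$ be the span of their differences. Suppose that numbers $\alpha_l\in[0,1]$ satisfy $z_l^2\le\alpha_l\|z\|^2$ for all $z\in Z$ and all $l$. Then every distribution $\nu$ on $\mathcal P$, with mean $f=\mathbb E_\nu r$, satisfies

$$\mathrm H(\nu)\le\gamma\sum_l\alpha_lf_l,\qquad\gamma:=241\log D .$$

*Proof of Theorem 6:* Let $M:=\sum_l(y_l^0)^{1+\varepsilon}$. Choose $0<\lambda_1\le\min_im_i$ so small that $40\lambda_1^\varepsilon S(y^0)\le M$, and put $\lambda_j:=4^{j-1}\lambda_1$.

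Start from $F_0:=Q$. For $j\ge1$, let $y^j$ minimize

$$\frac{\|y-y^{j-1}\|^2}{2\lambda_j}+S(y)\quad\text{over }F_{j-1},$$

and let $F_j\subseteq F_{j-1}$ be the smallest face containing $y^j$. No load exceeds $\sum_im_i$. By Lemma 7, $F_j$ therefore has no active link once $\lambda_j>2h\sum_im_i$. From then on $y^j$ is a fixed vertex, which we call $y$.

*Step 1: Loads bound entropy.* Define

$$T_\lambda(u):=\sum_l\min\{|u_l|,\ u_l^2/\lambda\},\qquad T_j:=T_{\lambda_j}(y^j),\qquad S_j:=S(y^j).$$

By Lemma 7, the hypothesis of Lemma 8 holds for every $\mathcal P^i_{F_j}$ with $\alpha_l=\min\{1,y^j_l/\lambda_j\}$. Apply Lemma 8 to the distributions that attain $S_j$, and sum with weights $m_i$. This gives

$$S_j\le\gamma T_j\qquad(j\ge1). \tag{8}$$

*Step 2: Entropy bounds loads.* Let $\beta_j:=S_{j-1}-S_j$. Comparing $y^j$ with the candidate $y^{j-1}$ shows that

$$\|y^j-y^{j-1}\|^2\le2\lambda_j\beta_j .$$

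The scalar function $\min\{\sqrt{|u|},|u|/\sqrt\lambda\}$ is subadditive. By Minkowski's inequality, so is $\sqrt{T_\lambda}$. Also $T_\lambda(u)\le\|u\|^2/\lambda$. Hence

$$\sqrt{T_j}\le\sqrt{T_{\lambda_j}(y^0)}+\sum_{k=1}^j2^{k-j}\sqrt{2\beta_k}.$$

Squaring and using the Cauchy–Schwarz inequality, we obtain

$$T_j\le2T_{\lambda_j}(y^0)+8\sum_{k=1}^j2^{k-j}\beta_k. \tag{9}$$

*Step 3: Summing over scales.* Let

$$A:=\sum_{j\ge1}\lambda_j^\varepsilon T_j,\qquad A_0:=\sum_{j\ge1}\lambda_j^\varepsilon T_{\lambda_j}(y^0).$$

Both are finite, since their terms are $O(\lambda_j^{\varepsilon-1})$. Multiply (9) by $\lambda_j^\varepsilon$ and sum over $j$. Since $\sum_{s\ge0}(4^\varepsilon/2)^s\le5/2$,

$$A\le2A_0+20\sum_{k\ge1}\lambda_k^\varepsilon\beta_k .$$

Summation by parts, the bound $4^\varepsilon-1\le2\varepsilon$, and (8) give

$$\sum_{k\ge1}\lambda_k^\varepsilon\beta_k=\lambda_1^\varepsilon S_0+(4^\varepsilon-1)\sum_{k\ge1}\lambda_k^\varepsilon S_k\le\lambda_1^\varepsilon S_0+2\varepsilon\gamma A .$$

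By (2), $40\varepsilon\gamma<1/2$. Therefore $A\le4A_0+40\lambda_1^\varepsilon S_0\le4A_0+M$.

To bound $A_0$, fix $u>0$ and split the sum at $\lambda_j=u$:

$$\sum_j\lambda_j^\varepsilon\min\{u,u^2/\lambda_j\}\le u^{1+\varepsilon}\Big(\frac1{1-4^{-\varepsilon}}+\frac1{1-4^{\varepsilon-1}}\Big)\le\frac{2u^{1+\varepsilon}}\varepsilon .$$

Thus $A_0\le2M/\varepsilon$, and

$$A\le9M/\varepsilon. \tag{10}$$

*Step 4: The final loads.* Fix a link $l$ with $y_l>0$. Since $y$ is a vertex, $y_l\ge\min_im_i\ge\lambda_1$. So there is a $j$ with $y_l\le\lambda_j<4y_l$.

If $l$ is active in $F_j$, then $y^j_l\ge\lambda_j/(2h)$ by Lemma 7. If it is not, then $y^j_l=y_l>\lambda_j/4\ge\lambda_j/(2h)$. In both cases, link $l$ contributes to $\lambda_j^\varepsilon T_j$ at least

$$\frac{\lambda_j^{1+\varepsilon}}{4h^2}\ge \frac{y_l^{1+\varepsilon}}{4h^2}.$$

Hence $\sum_ly_l^{1+\varepsilon}\le4h^2A$, and (10) gives (5). □

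*Proof of Theorem 3:* Let $\sigma$ be costs that make $x$ $h$-hop routable, and let $\mathcal P^i$ be the paths of minimum $\sigma$-cost in $\mathcal H^i$. Fix a feasible routing of $x$ on these paths, and let $f_{il}$ be the fraction of $x_i$ that crosses link $l$. Put

$$m_i:=(w_ix_i^\varepsilon)^{1/(1+\varepsilon)},\qquad y_l^0:=\sum_im_if_{il}.$$

Then $y^0\in Q$. By Hölder's inequality,

$$(y^0_l)^{1+\varepsilon}\le\Big(\sum_iw_if_{il}\Big)\Big(\sum_ix_if_{il}\Big)^\varepsilon\le c_{\max}^\varepsilon\sum_iw_if_{il}.$$

Since $\sum_lf_{il}\le h$, it follows that

$$\sum_l(y_l^0)^{1+\varepsilon}\le h\,c_{\max}^\varepsilon\sum_iw_i. \tag{11}$$

Let $y=\sum_im_ir^i$ be the vertex given by Theorem 6. It is the unique minimizer over $Q$ of some linear function $\theta^Ty$. So each $r^i$ is the unique minimizer of $\theta^Tr$ over $\mathcal P^i$. For small $s>0$, the costs $\tau=\sigma+s\theta$ are positive and make $r^i$ the unique minimizer over all of $\mathcal H^i$. The routing $R$ with columns $r^i$ is therefore strict.

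Let $Y_i$ be the largest $y_l$ on the path $r^i$, and set $x_i':=c_{\min}m_i/Y_i$. The load on a used link $l$ is at most $c_{\min}\sum_im_ir^i_l/y_l=c_{\min}$, so $Rx'\le c$. Finally,

$$\sum_iw_i\Big(\frac{x_i}{x_i'}\Big)^\varepsilon=c_{\min}^{-\varepsilon}\sum_im_iY_i^\varepsilon\le c_{\min}^{-\varepsilon}\sum_i m_i\sum_l r_l^i\,y_l^\varepsilon=c_{\min}^{-\varepsilon}\sum_ly_l^{1+\varepsilon}.$$

Combining this with (5) and (11) gives (3). □

*Proof of Corollary 4:* Apply Theorem 3 with $w_i=(x_i/\rho)U_i'(x_i/\rho)$. Jensen's inequality turns (3) into $\sum_iw_i\log(\rho x_i'/x_i)\ge0$. By hypothesis $U_i(e^s)$ is convex in $s$, so

$$U_i(x_i')\ge U_i(x_i/\rho)+w_i\log(\rho x_i'/x_i).$$

Sum over $i$ and use $V_{\rm st}\ge V(R)\ge\sum_iU_i(x_i')$. □

*Proof of Corollary 5:* Let $X=\sum_ix_i$. Minimize the total load subject to carrying $x$ within the capacities $2c$. Let $p\ge0$ be optimal multipliers, put $\sigma=\mathbf 1+p$, and let $\mu_i$ be the least $\sigma$-cost in $\mathcal H^i$. An optimal solution uses only paths of cost $\mu_i$. Moreover,

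$$2p^Tc\le\sum_ix_i\mu_i\le\bar hX+p^Tc .$$

The first inequality holds because the optimal dual value is nonnegative. The second comes from pricing the given routing. Together they give $\sum_ix_i\mu_i\le2\bar hX$.

Discard the sources with $\mu_i>4\bar h/\delta$, which carry at most $\delta X/2$. Since $\sigma\ge\mathbf 1$, the rates $x_i/2$ of the others are $h$-hop routable with $h=\lceil4\bar h/\delta\rceil$. Apply Theorem 3 to them with $w_i=x_i$. By Markov's inequality, those with $x_i/(2x_i')>\rho\,(2/\delta)^{1/\varepsilon}$ carry at most $\delta X/2$.

Give the discarded sources rate zero. A further small generic perturbation of $\tau$ makes their shortest paths unique as well. □

## IV. Acyclic Networks

Theorem 3 controls an average over sources. If the network has no directed cycle, all sources can be protected at once.

*Theorem 9:* Suppose the network is acyclic, all paths are available, and $x$ is $h$-hop routable. Then some strict routing $R$ satisfies

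$$Rx\le\rho'c,\qquad\rho':=4\kappa\Delta h\log(4n).$$

Hence $V_{\rm st}\ge\sum_iU_i(x_i/\rho')$ for all increasing utilities.

*Proof:* The idea is to choose random costs under which different nodes select their next hops independently.

Number the nodes $1,\dots,n$ in topological order. Let $\xi^1,\dots,\xi^n$ be independent vectors, where $\xi^k$ has independent uniform $[0,1]$ entries on the links leaving node $k$ and is zero elsewhere. We will choose deterministic vectors $\pi^k\ge0$ and put $\theta^k=\pi^k+\xi^k$.

Call a path *$k$-minimal* if its cost under $(\sigma,\theta^1,\dots,\theta^k)$ is lexicographically least among paths with the same endpoints. Subpaths of $k$-minimal paths are $k$-minimal. Whether a path starting at a node $v>k$ is $k$-minimal does not depend on the random vectors.

Consider the $k$-minimal paths from node $k$ to a destination $t$. The best $\theta^k$-cost through an eligible first link $l$ is $\xi^k_l$ plus a constant. So almost surely these paths share their first link, which depends only on $\xi^k$ and $t$. Call it the *next hop* at $k$ for $t$.

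*Step 1: Expected loads.* Forward all traffic along the next hops at nodes $1,\dots,k$. Let $q^k(v,t)$ be the expected traffic for destination $t$ that is then waiting at a node $v>k$, including the traffic that originates there. Put $\zeta=c_{\min}/n$. We maintain the following property:

> The demands $q^k$ can be split over $k$-minimal paths so that these loads, together with the expected loads on the links leaving $1,\dots,k$, are at most $c+k\zeta\mathbf 1$.

For $k=0$ this is the hypothesis on $x$. Suppose it holds for $k-1$, and let $y$ be the load vector of the splitting of $q^{k-1}$. Over vectors $\pi\ge0$ supported on the links leaving nodes $k,\dots,n$, maximize the concave function

$$\mathbb E\sum_{v,t}q^{k-1}(v,t)\min_r\,(\pi+\xi^k)^Tr\;-\;\pi^T(y+\zeta\mathbf 1).$$

Here $r$ ranges over the $(k-1)$-minimal paths from $v$ to $t$. The function is at most a constant minus $\zeta\mathbf 1^T\pi$, so it has a maximizer $\pi^k$.

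A supergradient of the expectation of a finite, integrable concave function is an expectation of pointwise supergradients [19]. The optimality condition therefore supplies, for each $\xi^k$, a splitting of $q^{k-1}$ over $k$-minimal paths, with expected load at most $y+\zeta\mathbf 1$ on these links. Remove the first links of the paths that start at $k$, and average over $\xi^k$. Since $\xi^k$ is independent of the earlier vectors, the result is a splitting of $q^k$ with the required property.

At $k=n$, every source has a unique $n$-minimal path, found by following next hops. It has minimum $\sigma$-cost, and hence at most $h$ links. For small $s>0$ it is the unique shortest path under $\tau=\sigma+\sum_ks^k\theta^k$, so the routing is almost surely strict. The expected load on link $l$ is at most $2c_l$. Thus the traffic $Y_v$ leaving node $v$ satisfies $\mathbb EY_v\le C:=2\Delta c_{\max}$.

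*Step 2: Deviations.* Condition on the paths of $j$ sources, not necessarily distinct, all of which leave $v$. This event depends only on the vectors $\xi^u$ with $u$ in the set $B$ of nodes that these paths leave. We have $v\in B$ and $|B|\le jh$.

Until it first reaches $B$, the path of any source is determined by the other random vectors. So the conditioning does not change the probability that this path leaves some node of $B$. The conditional expectation of $Y_v$ is therefore at most $\sum_{u\in B}\mathbb EY_u\le jhC$.

Expanding $Y_v^j$ as a sum over $j$-tuples of sources now gives

$$\mathbb EY_v^{j+1}\le jhC\,\mathbb EY_v^j .$$

Hence $\mathbb EY_v^j\le j!\,(hC)^j$ and $\mathbb E\exp(Y_v/(2hC))\le2$. By Markov's inequality and a union bound, with probability at least $1/2$ every $Y_v$ is at most $2hC\log(4n)=\rho'c_{\min}$. □

## V. Conclusion

Robust stability can cost utility even where not splitting traffic costs none. On any topology, however, the cost for proportionally fair sources is at most $\log\kappa+O(\log^2(h\Delta))$ per source, provided the static link costs are chosen for the traffic. Only the capacity ratio, the degree and the path length enter this bound.

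Several limitations remain. Theorem 3 gives no efficient algorithm and no bound on the number of bits in the link costs, and its constants make it an asymptotic statement. It does not apply when the static costs are prescribed, for instance as propagation delays. Corollary 4 excludes utilities such as $-1/x$, which Theorem 9 covers only on acyclic networks. It is open whether a guarantee for every source, like that of Theorem 9, holds in networks with cycles. Finally, for fixed $\kappa$ and $\Delta$ and arbitrary path sets, the worst loss per source lies between $\Omega(\log\log h)$ and $O(\log^2h)$, and we do not know its true order.

## Appendix

### Proof of Lemma 8

We may assume $|\mathcal P|\ge2$. If two paths of $\mathcal P$ differ on link $l$, applying the hypothesis to their difference gives $\alpha_l\ge1/(2h)$. Every path contains such a link, so

$$\sum_l\alpha_lf_l\ge\frac1{2h}. \tag{12}$$

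Let $\eta:=D^{-6}$, and define $\phi$ on $[0,1]$ by

$$\phi(0)=\phi(1)=0,\qquad\phi''(u)=-\frac1{\min\{u,1-u\}+\eta}.$$

Then $\phi$ is concave and nonnegative, and

$$\phi(u)\le\phi'(0)\,u=u\log\Big(1+\frac1{2\eta}\Big)\le6u\log D .$$

Put $\Psi(\nu):=\sum_l\alpha_l\phi(f_l)$. We will show that

$$\mathrm H(\nu)\le40\,\Psi(\nu)+\frac1{2h}. \tag{13}$$

Together with (12) and $\log D\ge1$, this proves the lemma.

We use induction on the size of the support of $\nu$. Let $g_l:=\min\{f_l,1-f_l\}$, and let $\mathrm H_2$ be the binary entropy function.

*Case 1: $g_l\le D^{-5}$ for all $l$.* This includes the base case. Call link $l$ *likely* if $f_l>1/2$. A simple path leaves each node at most once, so each node has at most one likely outgoing link.

Follow likely links from the origin for as long as possible. A random path either follows this walk until it reaches the destination, or leaves one of the first $h$ nodes of the walk by an unlikely link. The second event has probability at most $h\Delta D^{-5}=D^{-4}$. So one path has probability at least $1-D^{-4}$.

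There are at most $\Delta^h$ paths, and $\mathrm H_2(u)\le2\sqrt u$. Hence

$$\mathrm H(\nu)\le2D^{-2}+D^{-4}h\log\Delta\le3D^{-2}\le\frac1{2h}.$$

*Case 2: $g_l>D^{-5}$ for some $l$.* Every link with $g_l>0$ has $1/(2h)\le\alpha_l\le1$. Among these links, choose $k$ to maximize $g_k/\alpha_k$. Let $E$ be the less probable of the events $\{r_k=0\}$ and $\{r_k=1\}$, chosen arbitrarily in case of a tie. It has probability $g:=g_k\le1/2$. Put

$$v:=\mathbb E[r\mid E]-f .$$

Then $v\in Z$ and $|v_k|=1-g\ge1/2$. The hypothesis gives

$$\alpha_k\|v\|^2\ge1/4. \tag{14}$$

If $g_l=0$ then $v_l=0$. For the other links, put $b_l:=\alpha_l/\alpha_k$. We claim that

$$g_l\le b_lg,\qquad\eta\le b_lg,\qquad|v_l|\le b_l .$$

The first inequality is the choice of $k$. For the second, maximality gives $g/\alpha_k>D^{-5}$, so $b_lg>D^{-5}/(2h)\ge\eta$. For the third, consider the less probable value of $r_l$. Its probability, and its conditional probability given $E$, both lie in $[0,g_l/g]$. So $|v_l|\le g_l/g\le b_l$.

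It follows that for $0\le s\le1$,

$$-\phi''(f_l+sv_l)\ge\frac1{g_l+s|v_l|+\eta}\ge\frac1{b_l(2g+s)}. \tag{15}$$

Let $\nu'$ and $\nu''$ be $\nu$ conditioned on $E$ and on its complement. Their means are $f+v$ and $f-gv/(1-g)$. Define

$$J:=\Psi(\nu)-g\Psi(\nu')-(1-g)\Psi(\nu'').$$

In $\Psi(\nu'')$, bound each value of $\phi$ from above by the tangent at $f_l$. In $\Psi(\nu')$, use Taylor's formula with integral remainder. The linear terms cancel, and (15) and (14) give

$$\begin{aligned}
J&\ge g\sum_l\alpha_lv_l^2\int_0^1(1-s)\big(-\phi''(f_l+sv_l)\big)\,ds\\
&\ge g\,\alpha_k\|v\|^2\int_0^1\frac{1-s}{2g+s}\,ds\\
&\ge\frac g8\log\Big(1+\frac1{4g}\Big).
\end{aligned}$$

In the last step the integral was restricted to $s\le1/2$.

For $u\ge1/2$ we have $(1+u)^5\ge5u+10u^2+10u^3\ge12.5\,u\ge4eu$. Taking $u=1/(4g)$ yields

$$J\ge\frac g{40}\log\frac eg\ge\frac{\mathrm H_2(g)}{40}.$$

Both $\nu'$ and $\nu''$ have smaller support than $\nu$. By the chain rule and the induction hypothesis,

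$$\begin{aligned}
\mathrm H(\nu)&=\mathrm H_2(g)+g\,\mathrm H(\nu')+(1-g)\,\mathrm H(\nu'')\\
&\le40J+40g\,\Psi(\nu')+40(1-g)\Psi(\nu'')+\frac1{2h}\\
&=40\,\Psi(\nu)+\frac1{2h}.
\end{aligned}$$

This proves (13). □
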